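\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\card}[1]{|#1|}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\title{Gossips and Restarts: A Short Proof of Ergodicity for Opinion Dynamics with Prejudices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip model of Frasca, Ravazzi, Tempo and Ishii, the edges of a finite network are drawn independently and uniformly, and each draw makes one agent average its opinion with that of a neighbor and with its own prejudice. Their main theorem states that the expected opinions converge, and that the time averages reach the same limit in mean square. We give a short proof which needs no eigenvalues, correlation estimates, martingales or invariant distributions. Periodically resetting all opinions to the largest prejudice can only raise them, and it cuts the trajectory into independent blocks, to which the ordinary law of large numbers applies. This also yields almost sure convergence. We assume that a path of positive weights leads from every agent to a prejudiced one, which is the case exactly when the original formula for the limit is defined.
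\end{abstract}

\section{Introduction}

Attachment to one's initial opinion is a classical explanation for lasting disagreement in social groups~\cite{FJ99}. When it is combined with random pairwise meetings, opinions may fluctuate forever, and one asks instead whether their averages over time settle down. A positive answer was given in~\cite{ACFO13} for societies whose agents are either fully stubborn or fully open-minded. Frasca, Ravazzi, Tempo and Ishii~\cite{FRTI13} gave one for a gossip model with arbitrary degrees of obstinacy. Their theorem is the subject of this paper.

The obstacle to such results is that opinions at different times are dependent. For this model, two ways around it have been followed. The first is the quantitative argument of~\cite{FRTI13}. It proves that the expected update matrix is Schur stable, by a lemma on powers of substochastic matrices. It then derives a geometric decay of correlations by repeated conditioning, and sums over all pairs of times. The second goes through a general theorem on random affine iterations, which provides convergence to a unique invariant distribution and almost sure ergodicity~\cite{RFTI15}. Later extensions rely on that theorem~\cite{PPTF17,PT18}, and a related model is treated in~\cite{XHFJ} by Markov chain theory and stochastic approximation.

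Here we remove the dependence instead of analyzing it. A gossip update preserves the componentwise order of opinion profiles. Hence, if every $T$ steps we reset all opinions to the largest prejudice, we obtain an upper bound on the true trajectory. This bound consists of independent, identically distributed blocks, so its time average converges to the mean of one block. Resetting to the smallest prejudice gives a lower bound. As $T$ grows the two bounds meet, because the expected dynamics has only one equilibrium. No speed of convergence has to be estimated, and the connectivity of the network is used only to show that one matrix has a trivial kernel.

The devices that we combine are known in other settings. Comparison with trajectories started from extreme states is standard for attractive particle systems~\cite{Lig85} and in perfect simulation~\cite{PW96}. The closest precedent is the work of M{\o}ller and Mengersen~\cite{MM07}, who estimate stationary means by ergodic averages of upper and lower dominating processes. Bounding a long run by independent blocks is the usual first step for subadditive processes~\cite{HW65}. Order-theoretic ergodic theorems, based on stability in distribution, are developed in~\cite{KS16,KS26}, and our kernel argument is the classical one for diagonally dominant matrices~\cite{Tau49}. Our contribution is the resulting proof of the theorem of~\cite{FRTI13}, which to our knowledge has not appeared before. The almost sure statement is not new: it is announced in~\cite{FRTI13} and treated in~\cite{RFTI15}.

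\subsection*{Paper organization}
Section~\ref{sect:model} recalls the model, states the theorem, and discusses its connectivity assumption. The complete proof is in Sections~\ref{sect:monotone}--\ref{sect:ergodicity}. Section~\ref{sect:rate} is a supplement on the rate of convergence, and Section~\ref{sect:conclusion} contains some final remarks.

\subsection*{Notation}
Throughout, $\G=(\V,\E)$ is a finite directed graph with a self-loop at every node. We write $\neigh_i=\{j:(i,j)\in\E\}$ and $d_i=\card{\neigh_i}\ge1$, and $D$ is the diagonal matrix of the degrees $d_i$. Paths may have length zero. The vector of ones is $\1$, and $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm. Inequalities between vectors, as well as their upper and lower limits, are componentwise.

\section{Gossip dynamics with prejudices}
\label{sect:model}

Let $u\in\real^\V$ be the vector of prejudices. To an edge $(i,j)\in\E$ we associate the map $f_{(i,j)}:\real^\V\to\real^\V$ which replaces the $i$-th entry of a vector $v$ by
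\begin{equation}\label{eq:update}
h_i\big((1-\gamma_{ij})v_i+\gamma_{ij}v_j\big)+(1-h_i)u_i
\end{equation}
and leaves the other entries unchanged. Let $\theta(0),\theta(1),\dots$ be independent edges, uniformly distributed on $\E$. The opinions evolve by
\begin{equation}\label{eq:gossip}
x(k+1)=f_{\theta(k)}(x(k)),
\end{equation}
starting from $x(0)=u$, and their time average is
$$\bar x(k)=\frac1{k+1}\sum_{\ell=0}^k x(\ell).$$

\begin{assumption}\label{ass:weights}\rm
The diagonal matrix $H$ has diagonal entries $h_i\in[0,1]$. The matrix $\Gamma=(\gamma_{ij})$ is nonnegative, satisfies $\Gamma\1=\1$, and has $\gamma_{ij}=0$ for $(i,j)\notin\E$.
\end{assumption}

The mean behavior of the model is described by
$$F(v)=\frac1{\card\E}\sum_{(i,j)\in\E}f_{(i,j)}(v)
\qquad\text{and}\qquad
L=D(I-H)+H(I-\Gamma).$$

\begin{lemma}[Expected dynamics]\label{lemma:mean}
Under Assumption~\ref{ass:weights},
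\begin{equation}\label{eq:F}
F(v)=v-\frac1{\card\E}\big(Lv-D(I-H)u\big).
\end{equation}
If the recursion~\eqref{eq:gossip} is started from any vector $v$, with the prejudices $u$ unchanged, then its expected state at time $k$ is the $k$-th iterate $F^k(v)$.
\end{lemma}

Convergence requires that every agent feel some prejudice, directly or through other agents.

\begin{assumption}\label{ass:path}\rm
Every node is the start of a path in $\G$ which uses only edges $(i,j)$ with $\gamma_{ij}>0$ and ends at a node $m$ with $h_m<1$.
\end{assumption}

\begin{theorem}[Limit behavior and ergodicity]\label{thm:main}
Under Assumptions~\ref{ass:weights} and~\ref{ass:path}, the matrix $L$ is invertible. With $x^\star=L^{-1}D(I-H)u$, as $k\to\infty$,
\begin{enumerate}
\item $\Exp[x(k)]\to x^\star$;
\item $\bar x(k)\to x^\star$ almost surely, and $\Exp[\|\bar x(k)-x^\star\|_2^2]\to0$.
\end{enumerate}
\end{theorem}

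\subsection{Relating the theorem to the original statement}

In~\cite{FRTI13} the connectivity assumption refers to paths in $\G$. The positivity of the weights along them is not stated, although the stability proof there uses it. It cannot be omitted: on the complete graph with two nodes, the choice $\Gamma=I$, $h_1=1$, $h_2=0$ gives $L=\operatorname{diag}(0,2)$, so the formula for $x^\star$ is undefined.

Making positivity explicit loses nothing. Suppose that Assumption~\ref{ass:path} fails at some node, and let $S$ be the set of nodes reachable from it along edges of positive weight. Then $h_i=1$ on $S$, and the rows of $L$ indexed by $S$ are supported in $S$ and have zero sum. These $\card S$ rows lie in a space of dimension $\card S-1$, so $L$ is singular. Thus Theorem~\ref{thm:main} contains the theorem of~\cite{FRTI13} in every case in which the inverse in its statement exists.

\section{Analysis by monotonicity and restarts}
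\label{sect:analysis}

We prove Lemma~\ref{lemma:mean} and Theorem~\ref{thm:main} in four steps: (i) the updates preserve order; (ii) their average $F$ has a single fixed point; (iii) the iterates of $F$ converge to it; (iv) restarts transfer this convergence to the time averages.

Two textbook facts are used without proof. By the strong law of large numbers, the averages of bounded, independent, identically distributed random vectors converge almost surely to their common mean. By the bounded convergence theorem, uniformly bounded random variables which tend to zero almost surely have expectations tending to zero.

\subsection{Monotone iterates}
\label{sect:monotone}

Let $w^-=(\min_i u_i)\1$ and $w^+=(\max_i u_i)\1$, and consider the box
$$Q=\{v\in\real^\V: w^-\le v\le w^+\},$$
which contains $u$. The expression~\eqref{eq:update} is a convex combination of $v_i$, $v_j$ and $u_i$. Therefore each $f_{(i,j)}$ is affine, maps $Q$ into $Q$, and is \emph{monotone}: $v\le v'$ implies $f_{(i,j)}(v)\le f_{(i,j)}(v')$. The average $F$ inherits these three properties.

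\subsection{Expected iterates and their fixed point}

Since $\Gamma\1=\1$, we have
\begin{equation}\label{eq:L}
(Lv)_i=d_i(1-h_i)v_i+h_i\sum_{j\in\neigh_i}\gamma_{ij}(v_i-v_j).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lemma:mean}]
The map $f_{(i,j)}$ adds $(1-h_i)(u_i-v_i)+h_i\gamma_{ij}(v_j-v_i)$ to the $i$-th entry of $v$. Summing over $j\in\neigh_i$ and comparing with~\eqref{eq:L} gives~\eqref{eq:F}. For any starting vector, $\theta(k)$ is independent of $x(k)$. As $F$ is affine, $\Exp[x(k+1)]=\Exp[F(x(k))]=F(\Exp[x(k)])$.
\end{proof}

\begin{lemma}\label{lemma:fixed}
Under Assumptions~\ref{ass:weights} and~\ref{ass:path}, the matrix $L$ is invertible, and $x^\star$ is the only fixed point of $F$.
\end{lemma}

\begin{proof}
Suppose that $Lv=0$ with $v\ne0$. After a change of sign if needed, $\mu=\max_i v_i>0$. At a node $i$ with $v_i=\mu$, all terms in~\eqref{eq:L} are nonnegative, so they all vanish. Thus $h_i=1$, and $v_j=\mu$ whenever $\gamma_{ij}>0$. Repeating the argument, a path of positive weights from $i$ visits only nodes $m$ with $h_m=1$, against Assumption~\ref{ass:path}. Hence $L$ is invertible, and the second claim follows from~\eqref{eq:F}.
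\end{proof}

\subsection{Convergence of expected iterates}

Since $F(w^+)\in Q$, we have $F(w^+)\le w^+$. By monotonicity, the sequence $F^k(w^+)$ is nonincreasing. It stays in $Q$, so it converges, and its limit is a fixed point of the continuous map $F$. In the same way, $F^k(w^-)$ increases to a fixed point. By Lemma~\ref{lemma:fixed},
\begin{equation}\label{eq:corners}
\lim_{k\to\infty}F^k(w^-)=\lim_{k\to\infty}F^k(w^+)=x^\star.
\end{equation}
The vector $\Exp[x(k)]=F^k(u)$ lies between $F^k(w^-)$ and $F^k(w^+)$, which proves the first claim of Theorem~\ref{thm:main}.

\subsection{Ergodicity}
\label{sect:ergodicity}

Fix an integer $T\ge1$. Let $y$ be driven by the same edges as $x$, but restarted from $w^+$ every $T$ steps:
$$
y(k)=\begin{cases}
w^+&\text{if }k\in\{0,T,2T,\dots\},\\
f_{\theta(k-1)}(y(k-1))&\text{otherwise.}
\end{cases}
$$
Then $x(k)\le y(k)$ for all $k$. Indeed, this holds at the restarts because $x(k)\in Q$, and monotonicity preserves it in between.

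For each $n\ge0$, the block $(y(nT),\dots,y(nT+T-1))$ is one and the same function of the edges $\theta(nT),\dots,\theta(nT+T-1)$. The blocks are therefore independent and identically distributed, and $\Exp[y(nT+s)]=F^s(w^+)$ for $0\le s<T$ by Lemma~\ref{lemma:mean}. We apply the law of large numbers to the block sums. Since $y$ is bounded, an incomplete last block does not affect the limit, and almost surely
$$
\limsup_{k\to\infty}\bar x(k)\;\le\;\lim_{k\to\infty}\frac1{k+1}\sum_{\ell=0}^k y(\ell)\;=\;\frac1T\sum_{s=0}^{T-1}F^s(w^+).
$$
Restarting from $w^-$ instead gives, almost surely,
$$
\liminf_{k\to\infty}\bar x(k)\;\ge\;\frac1T\sum_{s=0}^{T-1}F^s(w^-).
$$
With probability one, these countably many inequalities hold for all $T$ at once. By~\eqref{eq:corners}, both right-hand sides tend to $x^\star$ as $T\to\infty$. Hence $\bar x(k)\to x^\star$ almost surely. As $\bar x(k)\in Q$, bounded convergence gives $\Exp[\|\bar x(k)-x^\star\|_2^2]\to0$. The proof of Theorem~\ref{thm:main} is complete.\qed

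\subsection{A supplement on the rate}
\label{sect:rate}

The theorem of~\cite{FRTI13} states no rate, but its proof gives a mean-square error of order $1/k$. This by-product can also be recovered without correlation estimates. We use the standard telescoping identity of averaged stochastic approximation~\cite{PJ92,MLWBJ20}. The proof above does not depend on this subsection.

\begin{proposition}[Rate]
Under Assumptions~\ref{ass:weights} and~\ref{ass:path}, with $R=\max_iu_i-\min_iu_i$,
$$
\Exp[\|\bar x(k)-x^\star\|_2^2]\le\frac{4R^2\card\E^2\|L^{-1}\|_2^2}{k+1}\qquad\text{for all }k\ge0.
$$
\end{proposition}

\begin{proof}
Let $\xi(\ell)=x(\ell+1)-F(x(\ell))$. By~\eqref{eq:F},
$L(x(\ell)-x^\star)/\card\E=x(\ell)-x(\ell+1)+\xi(\ell)$, and summing over $\ell$ gives
$$
\frac{k+1}{\card\E}\,L(\bar x(k)-x^\star)=\big(u-x(k+1)\big)+\sum_{\ell=0}^k\xi(\ell).
$$
The vector $u-x(k+1)$ has at most $k+1$ nonzero entries, each of modulus at most $R$. The vector $\xi(\ell)$ is the increment $x(\ell+1)-x(\ell)$, whose norm is at most $R$, minus its conditional mean given $\theta(0),\dots,\theta(\ell-1)$. Hence $\Exp[\|\xi(\ell)\|_2^2]\le R^2$, and $\Exp[\xi(\ell)^\top\xi(r)]=0$ for $\ell\ne r$. Each of the two terms on the right thus has mean square at most $(k+1)R^2$, and their sum has mean square at most $4(k+1)R^2$. Multiplying the identity by $\card\E L^{-1}/(k+1)$ gives the claim.
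\end{proof}

\section{Conclusion and open problems}
\label{sect:conclusion}

We have derived the ergodicity of the gossip model from two facts: its updates are monotone affine maps of a box, and their average has a single fixed point. The restart argument uses nothing else about the maps. It therefore applies unchanged to independent, identically distributed draws from any finite family with these two properties.

The argument concerns means and time averages, and does not describe the limiting distribution of the opinions. It also does not apply as it stands to updates that fail to preserve order, such as those with negative couplings between topics in~\cite{PPTF17}. We leave open whether a similar comparison with independent blocks is available for those models.

\end{document}
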